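# Can the Spectrum of a Clipped Stochastic Gradient Be Located Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping bounds the pieces of a stochastic gradient, but matrix optimizers respond to the spectrum of their sum. Sharp matrix concentration inequalities locate this spectrum when every piece is small. We remove that restriction for independent pieces of low rank. The expected number of eigenvalues away from an explicit deterministic set is bounded by the action of the pieces on fixed test vectors. No independence is required inside a piece. This gives the exact limiting spectral norm of a gradient with both entry-wise and heavy-tailed low-rank noise, and a bound with leading constant one for entry-wise smooth shrinkage of per-example gradients. It also gives the Bai–Yin law for isotropic random vectors with concentrated length and uniformly integrable fourth moments of their marginals. Bounded fourth moments do not suffice.

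## 1 Introduction

Gradient noise in deep learning is often heavy-tailed [1], and optimizers such as Muon [2] act on the singular values of the gradient. Song, Bai, Zhang, Bullins and Gleich [3] asked whether entry-wise clipping can control these singular values. Their analysis uses a first-order expansion, valid when the noise is smaller than the spectral gap, and a noise model with independent entries. They leave open a joint treatment of entry-wise noise and heavy-tailed low-rank noise.

The obstacle lies in random matrix theory. The sharp theory of general independent sums compares them with Gaussian matrices [4, 5], with an error that contains the norm of the largest summand times $\log d$. Low-rank pieces that are large enough to create spikes make this error useless. The Gaussian prediction is then wrong as well. For a sample covariance matrix of aspect ratio $\gamma$ it gives the edge $1+2\sqrt\gamma$ instead of $(1+\sqrt\gamma)^2$. Even for that model, moment assumptions on marginals have given the norm only up to constants [6], while exact limits have needed independent entries [7] or tail bounds for projections of every rank [8].

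> *Where exactly is the spectrum of a sum of independent bounded pieces, when the pieces are not small and their entries are dependent?*

**Contributions.** We give three groups of results.

*A no-outlier theorem.* For $d\times d$ sums with summands of rank at most $r$, the expected number of eigenvalues at distance at least $\varepsilon$ from a deterministic set $\mathcal S$ is at most $d[(Cqr/\varepsilon)^C\omega_q]^q$ for every $q\ge4$ (Theorem 3.2). The parameter $\omega_q$ measures how strongly the summands can localize on a fixed vector.

*Spectral control by clipping.* We compute the limiting norm of a signal plus clipped entry-wise and low-rank noise (Theorem 4.1). We also treat the smooth shrinkage map of [3], applied entry-wise to per-example gradients with arbitrarily dependent entries (Theorem 4.2).

*The Bai–Yin law without independent entries.* We prove this law under a fourth-moment condition on marginals (Theorem 5.1), show that the condition cannot be relaxed to boundedness (Proposition 5.2), and obtain strong convergence to free variables (Theorem 5.3).

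**Organization.** Section 2 defines the model and the set $\mathcal S$. Section 3 states the main theorem, and Sections 4 and 5 apply it. Related work, limitations and proofs are in the appendix.

## 2 Preliminaries

**Notation.** We write $|v|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. For a matrix, $\operatorname{Re}Y=(Y+Y^*)/2$ and $\operatorname{Im}Y=(Y-Y^*)/2i$. The letter $C$ denotes absolute constants.

### 2.1 Clipped Gradients as Independent Sums

**Assumption 2.1 (Bounded pieces).** $X=A+\sum_{t=1}^N Z_t$ is a $d\times d$ matrix, where $A$ is deterministic and Hermitian, the $Z_t$ are independent and Hermitian, and
$$\|Z_t\|\le1,\qquad \Big\|\sum_t\mathbb EZ_t^2\Big\|\le1,\qquad \|\mathbb EX\|\le1 .$$

For bounded pieces this only fixes the scale. The pieces need not be centered or identically distributed.

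**Assumption 2.2 (Low rank).** $\operatorname{rank}Z_t\le r$ for all $t$.

A rectangular matrix $Y$ enters through its *dilation* $\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$, whose positive eigenvalues are the nonzero singular values of $Y$. Independent clipped entries, once centered, give pieces of rank at most two. So do norm-clipped per-example gradients of a linear layer, which are outer products $ab^T$. Both kinds may occur in the same sum.

### 2.2 The Deterministic Spectrum

Define
$$\Phi(F)=\mathbb EX+\sum_t\mathbb E\big[Z_t(F-Z_t)^{-1}Z_t\big].$$
Call a Hermitian $F$ *admissible* if, for some $a>0$, we have $F\succeq aI$ and $F-Z_t\succeq aI$ almost surely for all $t$.

**Proposition 2.3.** Let Assumption 2.1 hold.

(i) For $\operatorname{Im}z>0$, the equation
$$F+\Phi(F)=zI \tag{1}$$
has a unique solution $F(z)$ with $\operatorname{Im}F\succ0$. Its inverse is $M(z)=\int(z-x)^{-1}\mu(dx)$ for a positive matrix-valued measure $\mu$ of total mass $I$. The set $\mathcal S:=\operatorname{supp}\mu$ lies in $[-4,4]$.

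(ii) The upper edge of $\mathcal S$ is
$$\lambda_+:=\max\mathcal S=\inf_{F\text{ admissible}}\lambda_{\max}\big(F+\Phi(F)\big). \tag{2}$$

Equation (1) describes an operator-valued compound free Poisson law [9]. Replacing $(F-Z_t)^{-1}$ by $F^{-1}$ gives the equation of the Gaussian theory and turns (2) into Lehner's formula [10]. Rescaling $X$ rescales $\mathcal S$, so we use (1) and (2) at any scale.

## 3 Only Localized Pieces Can Create Outliers

**Definition 3.1 (Localization parameter).** For $q\ge4$, with suprema over unit vectors in $\mathbb C^d$, let
$$\omega_q=\sup_{u,v}\Big(\sum_t\mathbb E|u^*Z_tv|^2\Big)^{1/2}+\sup_v\Big(\sum_t\mathbb E|Z_tv|^q\Big)^{1/q}+\Big\|\sum_t(\mathbb EZ_t)^2\Big\|^{1/2}.$$

The test vectors are fixed before the pieces are drawn. Hence $\omega_q$ can be small even when every piece has norm one. The last term vanishes for centered pieces and equals $\|\mathbb EX-A\|/\sqrt N$ for identically distributed pieces.

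*Table 1: The localization parameter in three models.*

| Pieces | Order of $\omega_q$ |
|---|---|
| Centered entries of variance $O(1/d)$, bounded by $\tau$ | at most $d^{-1/2}+\tau^{1-2/q}$ |
| $N\asymp d$ pieces $xx^*/N$, with $x$ of length $O(\sqrt d)$ and bounded $q$-th marginal moments | at most $d^{1/q-1/2}$ |
| $d$ spikes $\pm e_ie_i^T$ at uniform positions | $1$ |

**Theorem 3.2 (No outliers).** Under Assumptions 2.1 and 2.2, for every $q\ge4$ and $0<\varepsilon\le1$,
$$\mathbb E\,\#\{i:\operatorname{dist}(\lambda_i(X),\mathcal S)\ge\varepsilon\}\;\le\; d\,\Big[\Big(\frac{Cqr}{\varepsilon}\Big)^{C}\omega_q\Big]^q .$$

The theorem covers both outer edges and every interior gap. The next result identifies the spectral measure in every fixed direction. We use it to show that edges are attained.

**Theorem 3.3 (Isotropic law).** Under the same assumptions, for $q\ge4$, unit vectors $u,v$, $|z|\le10$ and $y=|\operatorname{Im}z|>0$,
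$$\big\|u^*\big((z-X)^{-1}-M(z)\big)v\big\|_q\le(Cqr/y)^C\,\omega_q .$$
The same bound holds with $X-Z_t$ in place of $X$, for each $t$.

**Remark 3.4.** Let $r$ be bounded. With $q$ fixed, outliers disappear as soon as $d\,\omega_q^q\to0$. With $q\asymp\log d$, it suffices that $\omega_q\le(\log d)^{-C}$.

**The resolvent concentrates, so the piece need not.** For a piece $xx^*$, the usual argument fixes the resolvent $R$ of the other pieces and needs $x^*Rx$ to concentrate in $x$. We fix $x$ and use concentration in $R$. Low rank means that only a few such scalars matter. We then show that, away from $\mathcal S$, the expected number of eigenvalues in a window is at most a fraction of the number in a slightly larger window, plus a small error. Iterating this inequality proves Theorem 3.2.

## 4 Spectral Control: Sharp Formulas for Clipped Gradients

A sequence of random vectors $x\in\mathbb C^d$, indexed by $d$, satisfies *condition (U)* if
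$$\lim_{L\to\infty}\ \sup_d\ \sup_{|v|=1}\ \mathbb E\big[|v^*x|^4\,\mathbf 1\{|v^*x|>L\}\big]=0 .$$
Bounded marginal moments of any order above four imply (U).

Consider the $m\times n$ matrix
$$Y=\theta\,u_0v_0^T+\frac{1}{\sqrt n}\big(\varphi(\xi_{ij})\big)_{ij}+\sum_{t=1}^Ns_tu_tv_t^T,$$
whose three parts are as follows.

- The signal has fixed strength $\theta\ge0$ and deterministic unit directions $u_0,v_0$.
- The $\xi_{ij}$ are i.i.d. with a fixed symmetric law, such as a Cauchy-contaminated Gaussian. The clipping map $\varphi$ is odd and bounded, and $\sigma^2=\mathbb E\varphi(\xi_{11})^2$.
- The triples $(s_t,u_t,v_t)$ are i.i.d. and independent of the $\xi_{ij}$. The clipped magnitude $s_t\ge0$ is independent of $(u_t,v_t)$ and has a fixed law with essential supremum $\tau\in(0,\infty)$. The unit vectors satisfy $\mathbb Eu_tu_t^T=I/m$, $\mathbb Ev_tv_t^T=I/n$ and $\mathbb Eu_tv_t^T=0$. Both $\sqrt m\,u_t$ and $\sqrt n\,v_t$ satisfy (U).

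**Theorem 4.1 (Entry-wise and low-rank noise together).** Let $n\to\infty$ with $m/n\to\beta\in(0,\infty)$ and $N/n\to\kappa\in(0,\infty)$. Put
$$h(w)=\beta\sigma^2w+\kappa\,\mathbb E\frac{s_1^2w}{1-s_1^2w},\qquad \psi(w)=\frac{(1+h(w))(1+h(w)/\beta)}{w}.$$
Then, in probability,
$$\|Y\|^2\longrightarrow\inf\big\{\psi(w):0<w<\max(\theta,\tau)^{-2}\big\}.$$

The entry-wise noise enters only through its clipped variance. The low-rank noise enters through the whole law of its clipped magnitude. No spectral gap is assumed.

Next we apply the smooth shrinkage map $S_c(x)=xe^{-|x|/c}$ of [3] to each entry of each per-example gradient. This destroys exact low rank, but the numerical rank stays polylogarithmic.

**Theorem 4.2 (Entry-wise shrinkage of dependent gradients).** Let $d=m+n$ and $Y=G+\sum_{t=1}^NS_c(a_tb_t^T)$, where $G$ is deterministic, the pairs $(a_t,b_t)\in\mathbb R^m\times\mathbb R^n$ are independent, and $N,\ |a_t||b_t|\le d^{10}$. Suppose the dilation of this sum satisfies Assumption 2.1, and let $\lambda_+$ and $\omega_q$ be its parameters. Then for $q\ge4$ and $0<\varepsilon\le1$,
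$$\mathbb P\big(\|Y\|>\lambda_++\varepsilon\big)\le d\,\Big[\Big(\frac{Cq\log d}{\varepsilon}\Big)^C\Big(\omega_q+\frac1d\Big)\Big]^q .$$

Since $|S_c|\le c/e$, the condition $\|Z_t\|\le1$ is automatic when $c\le e/\sqrt{mn}$.

## 5 The Bai–Yin Law without Independent Entries

Let $x_1,\dots,x_N$ be i.i.d. copies of $x\in\mathbb C^d$ with $\mathbb Exx^*=I$, and let $\widehat\Sigma=\frac1N\sum_tx_tx_t^*$.

**Theorem 5.1.** Let $d\to\infty$ with $d/N\to\gamma\in(0,\infty)$. Suppose that $x$ satisfies (U) and that $\max_{t\le N}\big||x_t|^2/d-1\big|\to0$ in probability. Then, in probability,
$$\lambda_{\max}(\widehat\Sigma)\to(1+\sqrt\gamma)^2,\qquad\text{and, if }\gamma\le1,\qquad\lambda_{\min}(\widehat\Sigma)\to(1-\sqrt\gamma)^2 .$$

**Proposition 5.2 (Sharpness).** Theorem 5.1 fails if (U) is replaced by $\sup_{|v|=1}\mathbb E|v^*x|^4\le2$, even when $|x|^2=d$. Moreover, for each fixed $q\ge4$, the factor $d$ in Theorem 3.2 cannot be replaced by $o(d)$.

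Control of interior gaps gives the following stronger conclusion.

**Theorem 5.3 (Strong convergence).** Let $\widehat\Sigma_1,\dots,\widehat\Sigma_k$ be independent matrices as in Theorem 5.1, with $|x|^2=d$ and $d/N=\gamma$. Let $w_1,\dots,w_k$ be free Marchenko–Pastur variables of ratio $\gamma$ in a $C^*$-algebra with a faithful trace. For every noncommutative polynomial $p$,
$$\|p(\widehat\Sigma_1,\dots,\widehat\Sigma_k)\|\to\|p(w_1,\dots,w_k)\|\quad\text{in probability.}$$

# Appendix

## A Related Work

**Sharp matrix concentration.** Haagerup and Thorbjørnsen [11] proved the absence of outliers for linear pencils of Gaussian matrices. The theory of intrinsic freeness [4] treats general Gaussian matrices, and [5] transfers it to independent sums with small summands. Recent developments include [12, 13]. For small clipped independent entries alone, the absence of outliers already follows from [4, 5]. Norms of matrices with independent entries are estimated up to constants in [14, 15]. Theorem 3.2 allows pieces of order one, for which the limit is no longer semicircular.

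**Sample covariance matrices.** Exact edges and empty gaps are classical when the underlying entries are independent [7, 16]. Tikhomirov [6] obtained the Bai–Yin rate, up to a constant, from marginal moments of order above four. Chafaï and Tikhomirov [8] obtained the exact edges under tail bounds for all orthogonal projections. Theorem 5.1 uses only projections of rank one and of rank $d$. Strong convergence for Wishart matrices is due to Capitaine and Donati-Martin [17]. The limit law behind Theorem 4.1 appears for rotation-invariant models in [18], and our treatment of the signal follows [19].

**Techniques.** Leave-one-out resolvent identities and martingale decompositions are standard; see [16], which also bootstraps bounds on the number of outliers. Viewing the mean resolvent as an approximate solution of a matrix equation follows [11]. Solving such equations by iteration and positivity follows [20]. The main new step is Lemma D.1.

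## B Limitations

The exponent $C$ is not optimized. Theorem 3.2 gives one inclusion only, because very rare values of a piece contribute to $\mathcal S$ without appearing in a typical sample. We prove matching lower bounds in Theorems 4.1, 5.1 and 5.3. For dependent entries, clipping must precede summation over the batch. We make no claim about training speed.

## C Proofs for Section 2

By Cauchy–Schwarz, $\|\sum_t\mathbb EZ_tY_tZ_t\|\le b$ for any random matrices with $\|Y_t\|\le b$. Also, $\operatorname{Im}Y\succeq yI$ with $y>0$ implies $\|Y^{-1}\|\le1/y$ and $\operatorname{Im}Y^{-1}\preceq0$. In particular, a solution of (1) with $\operatorname{Im}F\succ0$ has $\operatorname{Im}F\succeq(\operatorname{Im}z)I$.

**Lemma C.1 (Stability).** Let $y=\operatorname{Im}z>0$ and let $F$ be such a solution. Suppose that $\operatorname{Im}\tilde F\succeq yI$ and that $\mathcal E=\tilde F+\Phi(\tilde F)-zI$ has norm at most $y$. Then
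$$\|\tilde F-F\|\le2y^{-2}(2y+1/y)^2\|\mathcal E\|.$$

*Proof.* Put $M_t=(F-Z_t)^{-1}$ and $J=\operatorname{Im}F$, and define $\tilde M_t,\tilde J$ likewise. Then
$$\tilde F-F=\mathcal E+\sum_t\mathbb E\,Z_t\tilde M_t(\tilde F-F)M_tZ_t .$$
The imaginary parts of the two equations give
$$\sum_t\mathbb EZ_tM_t^*JM_tZ_t=J-yI,\qquad\sum_t\mathbb EZ_t\tilde M_t\tilde J\tilde M_t^*Z_t\preceq\tilde J .$$
By Cauchy–Schwarz, $\Delta=\|\tilde J^{-1/2}(\tilde F-F)J^{-1/2}\|$ therefore satisfies
$$\Delta\le\|\mathcal E\|/y+\Delta\,(1-y/\|J\|)^{1/2}.$$
Hence $\Delta\le2\|J\|\|\mathcal E\|/y^2$. Finally, $\|J\|,\|\tilde J\|\le2y+1/y$. ∎

### C.1 Proof of Proposition 2.3

**Existence.** Uniqueness follows from Lemma C.1. Set $F_0=zI-\mathbb EX$ and $F_{k+1}=zI-\Phi(F_k)$. On the upper half-plane the iterates are analytic, with $\operatorname{Im}F_k\succeq yI$ and $\|F_k-zI\|\le1+1/y$. For $|z|>4$, the iteration preserves the ball $\|F-zI\|\le2$ and contracts it by the factor $(|z|-3)^{-2}$. By Vitali's theorem, the iterates converge on the union of these regions to an analytic solution, which is Hermitian at real points.

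For each Hermitian $Z$, the function $(F(z)-Z)^{-1}$ has nonpositive imaginary part on the upper half-plane and behaves like $I/z$ at infinity. By Nevanlinna's theorem it is the Stieltjes transform of a positive matrix-valued measure $\mu_Z$ of mass $I$. Put $\mu=\mu_0$. Stieltjes inversion gives $\mathcal S\subset[-4,4]$.

**One piece does not enlarge the support.** Let $M_t=(F-Z_t)^{-1}$. Then $M_t=M+M(Z_t+Z_tM_tZ_t)M$. Summing expectations and using (1) gives
$$\sum_t\mathbb EM_t=(N-1)M+M(zI-A)M .$$
The right side is analytic off $\mathcal S$ and Hermitian on $\mathbb R\setminus\mathcal S$. So $\sum_t\mathbb E\mu_{Z_t}$ is supported on $\mathcal S$, and hence so is each $\mu_{Z_t}$, almost surely. Thus $M$, $M_t$ and $F=zI-\mathbb EX-\sum_t\mathbb EZ_tM_tZ_t$ extend analytically to $\mathbb C\setminus\mathcal S$. The identities between them persist, and
$$\|M(z)\|,\ \|M_t(z)\|\le1/\operatorname{dist}(z,\mathcal S). \tag{3}$$

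**The edge.** For $x>\max\mathcal S$, the matrices $M(x)$ and $M_t(x)$ are positive definite. By (3), $F(x)$ is admissible, and it gives the value $x$ in (2).

Conversely, let $F_*$ be admissible with value $\ell$, and let $\operatorname{Re}z>\ell$. If $\operatorname{Re}Y\succ0$, then $\operatorname{Re}Y^{-1}\preceq(\operatorname{Re}Y)^{-1}$. Induction now gives $\operatorname{Re}F_k\succeq F_*$ for all $k$. The iterates are therefore locally bounded on this half-plane. By Vitali's theorem, $M$ extends analytically to it and is Hermitian on $(\ell,\infty)$. So $\max\mathcal S\le\ell$. ∎

## D Proofs for Section 3

Write $\omega=\omega_q$, which we may assume positive. Let
$$X_t=X-Z_t,\qquad R=(z-X)^{-1},\qquad R_t=(z-X_t)^{-1},\qquad y=|\operatorname{Im}z|,$$
and let $\Pi_t$ be the projection onto the range of $Z_t$. Define
$$\mathcal T_t[Y]=Z_t(I-YZ_t)^{-1}.$$
For invertible $Y$ this equals $Z_t+Z_t(Y^{-1}-Z_t)^{-1}Z_t$. In particular, $\mathcal T_t[R_t]=Z_t+Z_tRZ_t$. Direct multiplication gives $\mathcal T_t[Y]=\Pi_t\mathcal T_t[Y]\Pi_t$ and
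$$\mathcal T_t[Y]-\mathcal T_t[Y']=\mathcal T_t[Y'](Y-Y')\mathcal T_t[Y], \tag{4}$$
$$R-R_t=RZ_tR_t=R_t\mathcal T_t[R_t]R_t,\qquad I=(z-A)R-\sum_t\mathcal T_t[R_t]R_t. \tag{5}$$

For a deterministic unit vector $v$ and $2\le s\le q$,
$$\mathbb E|Z_tv|^s\le\omega^s,\qquad\sum_t\mathbb E|Z_tv|^4\le\omega^2 . \tag{6}$$
The second bound is Hölder's inequality between the exponents $2$ and $q$, together with Assumption 2.1. If $\|Y_t\|\le b$, then (6) and Cauchy–Schwarz give $|\mathbb E[Z_tY_tZ_t]v|^2\le b^2\omega^2\,\mathbb E|Z_tv|^2$. Hence
$$\sum_t\big|\mathbb E[Z_tY_tZ_t]v\big|^2\le b^2\omega^2,\qquad\text{and also}\qquad\sum_t|(\mathbb EZ_t)v|^2\le\omega^2 . \tag{7}$$

### D.1 Proof of Theorem 3.3

By conjugation, take $\operatorname{Im}z>0$. In this proof $K$ denotes quantities of the form $(Cqr/y)^C$. Since $\|R\|,\|R_t\|,\|M\|\le1/y$, we may assume that $K\omega\le1$ for any fixed such $K$.

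**Removing the dependence on the index.** Put $a=R^*u$, $b=Rv$, $a_t=R_t^*u$ and $b_t=R_tv$. Let $Z_t'$ be an independent copy of $Z_t$. Write $\mathbb E'$ for expectation over $Z_t'$, and $\mathbb E_t$ for expectation over $(Z_t,Z_t')$. We have $|b-b_t|\le|Z_tb_t|/y$. Since $b_t$ does not depend on $Z_t$, (6) gives, for $2\le s\le q$,
$$(\mathbb E_t|Z_tb_t|^s)^{1/s}=(\mathbb E_t|Z_t'b_t|^s)^{1/s}\le(\mathbb E_t|Z_t'b|^s)^{1/s}+\frac\omega y(\mathbb E_t|Z_tb_t|^s)^{1/s}.$$
Therefore
$$\mathbb E_t|Z_tb_t|^s\le2^s\,\mathbb E_t|Z_t'b|^s, \tag{8}$$
and likewise for $a_t$ and $a$.

**Fluctuations.** Let $\Delta_t=u^*(R-R_t)v=a_t^*Z_tb_t+a_t^*Z_tRZ_tb_t$. The first term has the same conditional law as $a_t^*Z_t'b_t$, which differs from $a^*Z_t'b$ by $(a_t-a)^*Z_t'b_t+a^*Z_t'(b_t-b)$. The second term is at most $|Z_ta_t||Z_tb_t|/y$ in modulus. By (6) and (8), $\mathbb E_t|\Delta_t|^2\le K\,\mathbb E_tU_t$, where
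$$U_t=\mathbb E'\Big[|a^*Z_t'b|^2+\omega^2\big(|Z_t'a|^2+|Z_t'b|^2\big)+|Z_t'a|^4+|Z_t'b|^4\Big].$$
The vectors $a,b$ are the same for all $t$, so $\sum_tU_t\le K\omega^2$ pointwise. Also $|\Delta_t|\le|Z_tb_t|/y$, so (8) gives $\sum_t\mathbb E|\Delta_t|^q\le(K\omega)^q$.

Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$. The Doob martingale of $u^*Rv$ has differences $\zeta_t=\mathbb E[\Delta_t|\mathcal F_t]-\mathbb E[\Delta_t|\mathcal F_{t-1}]$. We use the Burkholder–Rosenthal inequality [21],
$$\Big\|\sum_t\zeta_t\Big\|_q\le Cq\Big(\Big\|\sum_t\mathbb E\big[|\zeta_t|^2\big|\mathcal F_{t-1}\big]\Big\|_{q/2}^{1/2}+\Big(\sum_t\mathbb E|\zeta_t|^q\Big)^{1/q}\Big),$$
and the dual Doob inequality $\|\sum_t\mathbb E[U_t|\mathcal F_{t-1}]\|_{q/2}\le\frac q2\|\sum_tU_t\|_{q/2}$, valid for any $U_t\ge0$. With $\tilde M=\mathbb ER$, they give
$$\|u^*(R-\tilde M)v\|_q\le K\omega,\qquad\text{and hence}\qquad\|u^*(R_t-\tilde M)v\|_q\le K\omega. \tag{9}$$

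**The mean.** By Cauchy–Schwarz, $1\le\mathbb E|Rv|^2\cdot\mathbb E|(\bar z-X)v|^2\le C\,\mathbb E|Rv|^2$. So $-\operatorname{Im}\tilde M\succeq(y/C)I$, and $\tilde F=\tilde M^{-1}$ has norm at most $C/y$. Moreover, $-\operatorname{Im}\tilde M=y\,\mathbb ERR^*\succeq y\tilde M\tilde M^*$, so $\operatorname{Im}\tilde F\succeq yI$.

Let $\mathcal E=\tilde F+\Phi(\tilde F)-zI$. By (4), (5) and independence,
$$\mathcal E\tilde M=\sum_t\big(\mathbb E\mathcal T_t[\tilde M]\big)\mathbb E(R-R_t)-\sum_t\mathbb E\Big[\mathcal T_t[\tilde M](R_t-\tilde M)\mathcal T_t[R_t]R_t\Big].$$
Test this identity against $u$ and $v$, and note that $\sum_t\mathbb E|Z_tb_t|^2\le K$ by (8). The first sum contributes at most $K\omega$, by (7) and Cauchy–Schwarz. The second contributes at most
$$K\sum_t\mathbb E\big[|Z_tu|\cdot\|\Pi_t(R_t-\tilde M)\Pi_t\|\cdot|Z_tb_t|\big].$$
Condition on $Z_t$ and apply (9) to an orthonormal basis of its range. This gives $\mathbb E[\|\Pi_t(R_t-\tilde M)\Pi_t\|^2\mid Z_t]\le K\omega^2$. By Cauchy–Schwarz the second contribution is also at most $K\omega$. Thus $\|\mathcal E\|\le K\omega$, and Lemma C.1 yields $\|\tilde M-M\|\le K\omega$. Combine this with (9). ∎

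### D.2 Contraction of the Outlier Count

Fix a real $\lambda$ with $|\lambda|\le9$ and $\operatorname{dist}(\lambda,\mathcal S)\ge\varepsilon$. Let
$$\mathsf n(\rho)=\mathbb E\,\#\{i:|\lambda_i(X)-\lambda|\le\rho\}.$$

**Lemma D.1.** If $\rho,\eta>0$ and $\rho+4\eta\le\varepsilon/2$, then
$$\mathsf n(\rho)\le e^{-1}\mathsf n(\rho+4\eta)+d\big[(Cqr/\eta)^C\omega\big]^q .$$

*Proof.* Now $K$ denotes quantities of the form $(Cqr/\eta)^C$. Since $\mathsf n\le d$, we may again assume that $K\omega\le1$ for any fixed such $K$.

**Contours.** For $0\le j\le4$, let $\mathbb D_j$ be the closed disc with center $\lambda$ and radius $\rho_j=\rho+j\eta$, and let $\Gamma_j$ be its boundary. Fix an absolute integer $k\ge4$ that is at least the exponent in Theorem 3.3. For $j\ge1$, put
$$\phi_j(z)=\big(\rho_j^2-(z-\lambda)^2\big)^k .$$
Then $|\phi_j|=(2\rho_jy)^k\le y^k$ on $\Gamma_j$, and $|\phi_j|\ge\eta^{2k}$ on $\mathbb D_{j-1}$. For every Hermitian $Y$,
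$$\frac1{2\pi i}\oint_{\Gamma_j}\phi_j(z)(z-Y)^{-1}dz=\phi_j(Y)\mathbf 1_{\mathbb D_j}(Y)\succeq\eta^{2k}\mathbf 1_{\mathbb D_{j-1}}(Y). \tag{10}$$
Eigenvalues on $\Gamma_j$ cause no difficulty, because $\phi_j$ vanishes there.

Put $W=-M'(z)$, $B=FW$ and $T_t=\mathcal T_t[M]$. By (3), these functions, along with $M$ and $F$, are analytic and bounded by $K$ on $\mathbb D_4$. Split the leave-one-out resolvent as
$$R_t=H_t+P_tR_tP_t,\qquad P_t=\mathbf 1_{\mathbb D_3}(X_t),\qquad H_t=R_t(I-P_t).$$
The function $H_t$ is analytic and bounded by $1/\eta$ on $\mathbb D_2$.

**Step 1: A good event.** Since $\oint_{\Gamma_4}\phi_4M\,dz=0$, Theorem 3.3 and (10) give $\||P_tu|^2\|_q\le K\omega$ for each unit $u$. On $\Gamma_2$ we therefore have $\|u^*(H_t-M)v\|_q\le Ky^{-k}\omega$, and the same holds with $B(z)v$ in place of $v$. Multiply these analytic functions by $\phi_2$, and apply Cauchy's formula and Minkowski's inequality. Their suprema over $\mathbb D_1$ then have $L_q$ norm at most $K\omega$.

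Define
$$\vartheta_t=\|P_t\Pi_t\|^2+\sup_{\mathbb D_1}\Big(\|\Pi_t(H_t-M)\Pi_t\|+\|\Pi_t(H_t-M)B\Pi_t\|\Big).$$
Applying the preceding bounds to a basis of the range of $Z_t$ gives $\mathbb E[\vartheta_t^q\mid Z_t]\le(K\omega)^q$. Let $\Omega_t=\{\vartheta_t\le\delta\}$, where $\delta\le1$ is chosen below and satisfies $\delta\|T_t\|\le1/2$ on $\mathbb D_1$. Then
$$\mathbb P(\Omega_t^c\mid Z_t)\le(K\omega/\delta)^q. \tag{11}$$

On $\Omega_t$, the Neumann series $\mathcal T_t[H_t]=\sum_{j\ge0}T_t\big((H_t-M)T_t\big)^j$ converges uniformly on $\mathbb D_1$. So $\mathcal T_t[H_t]$ is analytic there. On the same event, the following hold for nonreal $z\in\Gamma_1$, every $Y\in\{M,H_t,R_t\}$ and every vector $v$:
$$\|\Pi_t(Y-M)\Pi_t\|+\|\Pi_t(Y-M)B\Pi_t\|\le K\sqrt\delta/y, \tag{12}$$
$$|\mathcal T_t[Y]v|+|\mathcal T_t[Y]^*v|\le(K/y)|Z_tv|. \tag{13}$$
In (13), the factor $1/y$ is needed only for $Y=R_t$, and the event $\Omega_t$ is needed only for $Y=H_t$.

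**Step 2: Summing over the removed index.** We claim that for deterministic $Q_t\succeq0$ with $\sum_tQ_t\preceq I$,
$$\sum_t\mathbb E\operatorname{tr}(Q_tP_t)\le K\,\mathsf n(\rho_4). \tag{14}$$
Let $P=\mathbf 1_{\mathbb D_4}(X)$. If $X_tf=xf$ with $x\in\mathbb D_3$, then $(X-x)f=Z_tf$, so $|(I-P)f|\le|Z_tf|/\eta$. Summing over an eigenbasis of the range of $P_t$ gives, for any $Q\succeq0$,
$$\operatorname{tr}(QP_t)\le2\operatorname{tr}(QP)+2\eta^{-2}\|Q\|\,\|Z_tP_t\|_F^2 .$$
First take $Q=V_t:=\mathbb EZ_t^2$. Then $\mathbb E\|Z_tP_t\|_F^2=\mathbb E\operatorname{tr}(V_tP_t)$ and $\|V_t\|\le\omega^2\le\eta^2/4$. Absorbing the last term gives $\mathbb E\|Z_tP_t\|_F^2\le4\,\mathbb E\operatorname{tr}(V_tP)$. These bounds sum to at most $4\mathsf n(\rho_4)$. Taking $Q=Q_t$ now proves (14).

**Step 3: Cancelling the linear term.** Write $D=R-M$ and $D_t=R_t-M$. Equation (1) says that $zI-A=F+\sum_t\mathbb ET_t$. With (5) and independence, this gives
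$$F\,\mathbb ED=\sum_t\mathbb E\big[(\mathcal T_t[R_t]-T_t)R_t\big]-\sum_t(\mathbb ET_t)\,\mathbb E(R-R_t). \tag{15}$$
Using (4) twice,
$$(\mathcal T_t[R_t]-T_t)R_t=T_tD_tT_tM+T_tD_tT_tD_t\mathcal T_t[R_t]M+T_tD_t\mathcal T_t[R_t]D_t .$$
Differentiating (1) gives $FWF-\sum_t\Theta_t=I$, where $\Theta_t=\mathbb E[T_tWT_t]$.

Multiply (15) on the right by $B=FW$ and take traces. The left side becomes $\operatorname{tr}(FWF\,\mathbb ED)$. The term $T_tD_tT_tM$ contributes
$$\operatorname{tr}(\Theta_t\mathbb ED_t)=\operatorname{tr}(\Theta_t\mathbb ED)-\operatorname{tr}\big(\Theta_t\mathbb E(R-R_t)\big).$$
Moving $\sum_t\operatorname{tr}(\Theta_t\mathbb ED)$ to the left, we obtain
$$\mathbb E\operatorname{tr}(R-M)=\sum_t\mathbb E\,\Psi_t(R_t). \tag{16}$$
Here, with $Y^\circ=Y-M$ and $L_t=\Theta_t+B\,\mathbb ET_t$,
$$\Psi_t(Y)=\operatorname{tr}\big(T_tY^\circ T_tY^\circ\mathcal T_t[Y]W\big)+\operatorname{tr}\big(T_tY^\circ\mathcal T_t[Y]Y^\circ B\big)-\operatorname{tr}\big(L_tY\mathcal T_t[Y]Y\big).$$
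The matrices $L_t$ are deterministic, and (7) gives
$$\sum_t(L_t^*L_t+L_tL_t^*)\preceq K\omega^2I. \tag{17}$$

**Step 4: Subtracting an analytic function.** The event $\Omega_t$ does not depend on $z$. On it, $\Psi_t(H_t)$ is analytic on $\mathbb D_1$, so its integral against $\phi_1$ over $\Gamma_1$ vanishes. Integrating (16) and using (10) gives
$$\eta^{2k}\mathsf n(\rho)\le\sup_{z\in\Gamma_1\setminus\mathbb R}y^k\sum_t\mathbb E\Big[\mathbf 1_{\Omega_t}|\Psi_t(R_t)-\Psi_t(H_t)|+\mathbf 1_{\Omega_t^c}|\Psi_t(R_t)|\Big]. \tag{18}$$

On $\Omega_t$, replace the occurrences of $R_t$ by $H_t$ one at a time. By (4), each of the nine resulting terms contains the factor $R_t-H_t=P_tR_tP_t$. We bound each term using
$$|\operatorname{tr}(Y_1P_tR_tP_tY_2Y_3)|\le y^{-1}\|Y_1P_t\|_F\,\|P_tY_2\|_F\,\|Y_3\|.$$

In the terms from the first two traces, the cyclic neighbors $Y_1,Y_2$ have the form $\mathcal T_t[\cdot]$ or $BT_t$. At least one factor $Y^\circ$ or $Y^\circ B$ remains between two copies of $\Pi_t$. By (12) and (13), these terms total at most
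$$Ky^{-4}\sqrt\delta\,\big(\|Z_tP_t\|_F^2+\|Z_tB^*P_t\|_F^2\big).$$

In the terms from the third trace, one neighbor has the form $\mathcal T_t[\cdot]$. The other is either $L_t$ or again of that form, and in the latter case we use $\|L_t\|\le K\omega$. These terms total at most
$$Ky^{-4}\Big(\omega\|Z_tP_t\|_F^2+\omega^{-1}\|L_tP_t\|_F^2+\omega^{-1}\|L_t^*P_t\|_F^2\Big).$$

Drop the indicator and take expectations, using the independence of $Z_t$ and $P_t$. Apply (14) to suitable multiples of $V_t$, $BV_tB^*$, $L_t^*L_t$ and $L_tL_t^*$. By (17), the good events contribute at most $Ky^{-4}(\sqrt\delta+\omega)\,\mathsf n(\rho_4)$ to the sum in (18).

For the bad events, we always have $|\Psi_t(R_t)|\le Ky^{-4}(\|Z_t\|_F^2+\|L_t\|_F^2)$. This bound depends only on $Z_t$, and its expectations sum to at most $Ky^{-4}d$. By (11) and $k\ge4$, we conclude that
$$\mathsf n(\rho)\le K_1(\sqrt\delta+\omega)\,\mathsf n(\rho_4)+K_1d\,(K_1\omega/\delta)^q$$
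for some $K_1=(Cqr/\eta)^C$ that does not depend on $\delta$ and bounds every $\|T_t\|$. Choose $\delta=(2eK_1)^{-2}$. Since we may assume $\omega\le(2eK_1)^{-1}$, the lemma follows. ∎

### D.3 Proof of Theorem 3.2

Start at $\rho=\varepsilon/4$ and apply Lemma D.1 successively with $\eta_j=\varepsilon/(32j^2)$, $j\ge1$. The radii stay below $\varepsilon/2$. Since $\mathsf n\le d$, the remainder tends to zero, and
$$\mathsf n(\varepsilon/4)\le d\sum_{j\ge1}e^{1-j}\big[(Cqrj^2/\varepsilon)^C\omega\big]^q\le d\big[(C'qr/\varepsilon)^{C'}\omega\big]^q .$$
The set $\{x\in[-9,9]:\operatorname{dist}(x,\mathcal S)\ge\varepsilon\}$ is covered by $C/\varepsilon$ intervals of radius $\varepsilon/4$ centered in it. This proves the bound for eigenvalues in $[-9,9]$.

For eigenvalues with $4.5\cdot2^i<|x|\le9\cdot2^i$, $i\ge1$, apply this case to $2^{-i}X$ with $\varepsilon=1/2$. That matrix has parameter $2^{-i}\omega$ and deterministic spectrum inside $[-4,4]$. The resulting bounds form a geometric series in $i$. ∎

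## E Proofs for Section 4

If $x$ satisfies (U) and $|x|^2\le2d$, then splitting at $|v^*x|=L$ and letting $L$ grow gives
$$\sup_{|v|=1}\mathbb E|v^*x|^6=o(d). \tag{19}$$

### E.1 Proof of Theorem 4.1

First let $\theta=0$, and let $X$ be the dilation of $Y$. Its pieces are centered and have rank at most two. Assumption 2.1 holds after division by a constant. The first term of $\omega_6$ is $O(n^{-1/2})$, by Cauchy–Schwarz and (U). By (19), the sixth power of the second term is $o(1/n)$. So $d\,\omega_6^6\to0$.

**Upper bound.** Take $F^{-1}=\operatorname{diag}(g_1I_m,g_2I_n)$ and $w=g_1g_2$, with $|w|<\tau^{-2}$. For the dilation $Z$ of $suv^T$, where $u,v$ are unit vectors,
$$Z(I-F^{-1}Z)^{-1}=\frac1{1-s^2w}\begin{pmatrix}s^2g_2\,uu^T&s\,uv^T\\ s\,vu^T&s^2g_1\,vv^T\end{pmatrix}.$$
Summing expectations over both kinds of pieces gives, in spectral norm,
$$F+\Phi(F)=\operatorname{diag}\Big(\frac{1+h(w)/\beta}{g_1}I_m,\ \frac{1+h(w)}{g_2}I_n\Big)+o(1). \tag{20}$$
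Given $0<w<\tau^{-2}$, choose $g_1,g_2>0$ with product $w$ so that both diagonal values equal $\sqrt{\psi(w)}$. This $F$ is admissible for large $n$. By (2) and Theorem 3.2, $\|Y\|^2\le\inf\psi+o(1)$ in probability, where the infimum is over $(0,\tau^{-2})$.

**Lower bound.** For large $|z|$, the equations
$$zg_1=1+h(g_1g_2)/\beta,\qquad zg_2=1+h(g_1g_2)$$
have an analytic solution with $g_i\sim1/z$. By (20) and the contraction in Appendix C.1, $\|M(z)-\operatorname{diag}(g_1I,g_2I)\|\to0$ for such $z$. The supports $\mathcal S$ are uniformly bounded, so $g_1,g_2$ are Stieltjes transforms of probability measures $\mu_1,\mu_2$. By Theorem 3.3, the empirical spectral measure of $X$ converges to $(\beta\mu_1+\mu_2)/(1+\beta)$. Let $\ell\ge0$ be the top of its support.

On $(\ell,\infty)$, the function $w(x)=g_1(x)g_2(x)$ is positive and analytic, with $w'<0$. It cannot reach $\tau^{-2}$. Otherwise the identity $h(w(x))=xg_2(x)-1$ would continue $h$ analytically through $\tau^{-2}$. This contradicts Pringsheim's theorem, since $h$ has nonnegative coefficients and radius of convergence $\tau^{-2}$. Hence the equations persist, and $x^2=\psi(w(x))\ge\inf\psi$ for all $x>\ell$. Together with the upper bound, this shows that $\|Y\|^2\to\ell^2=\inf\psi$.

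**The signal.** The function $\psi$ is strictly convex. Let $w_*\in(0,\tau^{-2}]$ be the right endpoint of the interval on which it decreases. By the preceding paragraph, $w$ maps $(\ell,\infty)$ bijectively onto $(0,w_*)$.

Let $U$ have columns $(u_0,0)$ and $(0,v_0)$. After the signal is added, the eigenvalues above $\|X\|$ are the zeros of
$$\det\Big(I_2-\theta\begin{pmatrix}0&1\\1&0\end{pmatrix}U^T(x-X)^{-1}U\Big).$$
By Theorem 3.3 and Vitali's theorem, this determinant converges in probability to $1-\theta^2w(x)$, locally uniformly off $[-\ell,\ell]$. If $\theta^2w_*>1$, Hurwitz's theorem gives $\|Y\|^2\to\psi(\theta^{-2})$. Otherwise the limit has no zero above $\ell$, and $\|Y\|\to\ell$ because the limiting spectral measure is unchanged. Both cases agree with the stated formula. ∎

### E.2 Proof of Theorem 4.2

**Numerical rank.** We claim that for each integer $L\ge1$, the matrix $S_c(ab^T)$ is within Frobenius distance $2^{-L}\sqrt m\,|a||b|$ of a matrix of rank at most $L^2$.

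Set to zero the rows with $|a_i|\le2^{-L}|a|$. The other rows form $L$ dyadic groups of the form $\alpha<|a_i|\le2\alpha$. Within a group, with $p_j=|b_j|/c$,
$$e^{-|a_i|p_j}=\sum_{k\ge0}\Big(1-\frac{|a_i|}{2\alpha}\Big)^k\,e^{-2\alpha p_j}\frac{(2\alpha p_j)^k}{k!}.$$
Each term is a function of $i$ times a function of $j$. The terms with $k\ge L$ sum to at most $2^{-L}$. Discarding them leaves rank at most $L$ in each group. Every row then has error at most $2^{-L}|a||b|$, which proves the claim.

**Transfer.** Put $\xi=d^{-40}$. The claim gives independent Hermitian $\tilde Z_t$ of rank $O(\log^2d)$ with $\|\tilde Z_t-Z_t\|\le\xi$. Their localization parameter is at most $\omega_q+3N\xi$.

If $F$ is admissible for the $Z_t$, put $\tilde F=F+2\sqrt\xi\,I$. Then $\tilde F-\tilde Z_t\succeq F-Z_t+\sqrt\xi\,I$, so
$$\tilde Z_t(\tilde F-\tilde Z_t)^{-1}\tilde Z_t\preceq Z_t(F-Z_t)^{-1}Z_t+3\sqrt\xi\,I .$$
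By (2), the new upper edge is at most $\lambda_++6N\sqrt\xi$. The two sums differ in norm by at most $N\xi$. If $\varepsilon\ge1/d$, these errors total at most $\varepsilon/2$, and Theorem 3.2 applied to $\frac12(A+\sum_t\tilde Z_t)$ gives the result. If $\varepsilon<1/d$, the claimed bound exceeds one. ∎

## F Proofs for Section 5

### F.1 Proof of Theorem 5.1

Choose $\xi_d\to0$ such that, with probability tending to one, every sample has $\big||x_t|^2/d-1\big|\le\xi_d$. Replace by zero any sample that violates this. The new second-moment matrix is $I+o(1)$, by Cauchy–Schwarz and (U).

Let $Z_t=x_tx_t^*/N$. Assumption 2.1 holds after division by a constant. The first and third terms of $\omega_6$ are $O(N^{-1/2})$. By (19),
$$\sup_{|v|=1}\sum_t\mathbb E|Z_tv|^6=O(N^{-2})\sup_{|v|=1}\mathbb E|v^*x|^6=o(1/d).$$
So $d\,\omega_6^6\to0$. Every nonzero $Z_t$ has norm $\gamma+o(1)$, and hence, for fixed $f\notin\{0,\gamma\}$,
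$$fI+\Phi(fI)=\Big(f+\frac f{f-\gamma}\Big)I+o(1). \tag{21}$$

Taking $f=\gamma+\sqrt\gamma$ in (2) gives $\max\mathcal S\le(1+\sqrt\gamma)^2+o(1)$. For $-\widehat\Sigma$, the scalar in (21) becomes $f-f/(f+\gamma)$. When $\gamma<1$, the choice $f=\sqrt\gamma-\gamma$ is admissible and gives $-(1-\sqrt\gamma)^2$. When $\gamma=1$, we use $\widehat\Sigma\succeq0$. Theorem 3.2 now excludes eigenvalues at any fixed distance beyond the stated edges.

For $\operatorname{Im}z>0$, the reciprocal $f$ of the Marchenko–Pastur Stieltjes transform solves $f+f/(f-\gamma)=z$ and has $\operatorname{Im}f\ge\operatorname{Im}z$. By (21), Lemma C.1 and Theorem 3.3, the empirical spectral measure converges to the Marchenko–Pastur law. So the edges are attained. ∎

### F.2 Proof of Proposition 5.2

For prime $d$, there are $d+1$ mutually unbiased bases of $\mathbb C^d$, and their union is a projective 2-design [22]. Let $x$ be uniform on these $d(d+1)$ vectors, scaled to length $\sqrt d$. The design property gives $\mathbb Exx^*=I$ and $\mathbb E|v^*x|^4=2d/(d+1)$ for all unit $v$.

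Take $N=\lfloor d/9\rfloor$. Two samples coincide with probability tending to $1-e^{-1/162}$. On that event,
$$\lambda_{\max}(\widehat\Sigma)\ge2d/N\ge18,$$
whereas (2) and (21) give $\max\mathcal S\le16+o(1)$. The bound on fourth moments gives $\omega_q^q=O(1/d)$ for each fixed $q\ge4$. Both assertions follow. ∎

### F.3 Proof of Theorem 5.3

Fix Hermitian matrices $a_0,\dots,a_k$ of a common size, and let $X=a_0\otimes I+\sum_ja_j\otimes\widehat\Sigma_j$. Its pieces $a_j\otimes xx^*/N$ have bounded rank, and $d\,\omega_6^6\to0$ as in Appendix F.1. For $F^{-1}=g\otimes I$, equation (1) reads
$$g^{-1}=zI-a_0-\sum_ja_j(I-\gamma ga_j)^{-1}.$$
The free cumulants of $w_j$ are $1,\gamma,\gamma^2,\dots$. So this equation is solved by the matrix-valued Stieltjes transform of $X_\infty=a_0\otimes1+\sum_ja_j\otimes w_j$. By uniqueness and faithfulness, $\mathcal S=\operatorname{sp}(X_\infty)$. Theorem 3.2 places $\operatorname{sp}(X)$ in any neighborhood of this set with probability tending to one.

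The linearization theorem of [11] states that such inclusions, for all Hermitian coefficients, imply $\limsup\|p(\widehat\Sigma)\|\le\|p(w)\|$ for every polynomial $p$. We apply it along subsequences on which the inclusions hold almost surely for a countable dense set of coefficients.

For the reverse inequality, Theorem 3.3 and the norm bound give convergence of the normalized trace of each power of $X$. These traces are polynomials in the entries of the $a_j$, so polarization extends the convergence to non-Hermitian coefficients. Given a word $j_1\cdots j_l$, take $a_0=0$ and $a_j=\sum_{i:j_i=j}e_ie_{i+1}^T$, with indices modulo $l$. Then $\operatorname{tr}X^l=l\operatorname{tr}(\widehat\Sigma_{j_1}\cdots\widehat\Sigma_{j_l})$. Hence all normalized mixed moments converge to those of the $w_j$. Since the trace is faithful, $\liminf\|p(\widehat\Sigma)\|\ge\|p(w)\|$. ∎
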